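# Minimax tests in linear density models without regularity conditions, and the choice of the ϕ-divergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $W\subset V$ be linear subspaces of $L^1$ with $\dim W\le k\le\infty$ and $\dim V/W\le r$. From i.i.d. observations of a density in $V$, we test whether it lies in $W$ or at $L^1$-distance at least $\varepsilon\le 1/2$ from the subspace $W$. For error probabilities $1/4$, we prove that the worst-case sample size over all such pairs is of exact order
$$\sqrt r\,\varepsilon^{-2}+\big(r\min(r,k)\big)^{1/3}\varepsilon^{-4/3}.$$
No smoothness, boundedness or moment condition is imposed. For a convex hypothesis spanning $k$ dimensions in a linear model of dimension $d$, and a small squared Hellinger separation $\delta$, the worst-case order is $(k+\sqrt d)/\delta$. Finally, we characterize the smooth strictly convex divergences for which, at fixed small Hellinger separation, $d^{1/2+o(1)}$ observations suffice to test a simple hypothesis in every model whose dual class has dimension $d$. Among power divergences, they are exactly those of index $0\le\gamma<1$.

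**Résumé**

**Tests minimax dans les modèles linéaires de densités sans conditions de régularité, et choix de la ϕ-divergence.** Nous déterminons, dans le pire des cas et à une constante près, le nombre d'observations nécessaire pour tester, dans un modèle linéaire dominé, une hypothèse linéaire (distance $L^1$ au sous-espace) ou convexe (distance de Hellinger). Nous caractérisons aussi les divergences régulières pour lesquelles toute classe duale de dimension $d$ permet de tester une hypothèse simple avec $d^{1/2+o(1)}$ observations.

## Version française abrégée

Une loi limite du $\chi^2$ à $r$ degrés de liberté suggère que $\sqrt r/\varepsilon^2$ observations suffisent pour détecter un écart $\varepsilon$. Pour une hypothèse linéaire de dimension $k$ et de codimension $r$, l'écart étant la distance $L^1$ au sous-espace, le Théorème 2.1 montre que le seul terme à ajouter dans le pire des cas est $(r\min(r,k))^{1/3}\varepsilon^{-4/3}$. Le Théorème 2.2 traite les hypothèses convexes en dimension finie. Le Théorème 2.3 concerne les hypothèses simples dans les modèles où $\varphi'(\mathrm dP_0/\mathrm dP)$ appartient à un espace de dimension $d$. Pour les divergences de puissance, l'ordre $\sqrt d$ vaut dans tous ces modèles si et seulement si $0\le\gamma<1$.

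## 1. Introduction and notations

Let $\lambda$ be a $\sigma$-finite measure on a measurable space $(\mathcal X,\mathcal B)$. We identify the elements of $L^1(\lambda)$ with signed measures and write $Qf=\int f\,\mathrm dQ$. The $L^1$ norm is $\|\cdot\|_1$, while $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. For probability measures (p.m.'s) and a convex function $\varphi\ge0$ with $\varphi(1)=0$, put
$$\phi(Q,P)=\int\varphi\Big(\frac{\mathrm dQ}{\mathrm dP}\Big)\mathrm dP,\qquad h^2(P,Q)=\int\big(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ}\big)^2 .$$
Recall that $\|P-Q\|_1\le 2h(P,Q)$. The observations $X_1,\dots,X_n$ are i.i.d. with law $P$, and $P_n$ is their empirical measure. A testing problem is *solvable with $n$ observations* if some test has error probability at most $1/4$ at every law of the hypothesis and of the alternative. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

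For smooth strictly convex $\varphi$ with conjugate $\varphi^*$, Keziou [15] proved the dual representation
$$\phi(Q,P)=\sup_{f\in\mathcal F}\{Qf-P\varphi^*(f)\},\tag{1}$$
valid under integrability conditions when $\mathcal F$ contains $\varphi'(\mathrm dQ/\mathrm dP)$. His aim was to carry divergence methods from finite sample spaces to continuous models without grouping or smoothing. Under differentiability, domination and consistency assumptions, he obtained efficient estimates and a $\chi^2$ limit for testing a simple hypothesis. Composite hypotheses and linear constraints were treated in [3,4].

A $\chi^2$ limit with $r$ degrees of freedom suggests that $\sqrt r/\varepsilon^2$ observations detect a departure of size $\varepsilon$, whatever the number of nuisance parameters. The limit theorem does not say when this is true. On a sample space with $d$ points, the answer is known for several hypotheses:

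- A simple hypothesis requires $\sqrt d/\varepsilon^2$ observations in the worst case, in $L^1$ or Hellinger distance [20,1,9].
- The two-sample problem requires an additional $d^{2/3}\varepsilon^{-4/3}$ [6].
- For $m\le d$ samples, the order is $\sqrt{md}\,\varepsilon^{-2}+m^{1/3}d^{2/3}\varepsilon^{-4/3}$ [18,10].

These proofs work cell by cell. Beyond finite spaces, the results known to us use further structure, such as a bounded number of crossings on the line [11], smoothness [13], fourth moments [17], or a suitable class of bounded distinguishers [5].

We determine the worst-case sample size for arbitrary linear and convex hypotheses in dominated linear models, that is, models whose densities lie in a given vector space. For linear hypotheses, the nuisance parameter may be infinite-dimensional. We then return to (1) and find the divergences for which the dimension of $\mathcal F$ alone guarantees the square-root law for a simple hypothesis.

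## 2. Results

### 2.1. Linear hypotheses

Let $W\subset V$ be linear subspaces of $L^1(\lambda)$. The distance to $W$ and its dual representation are
$$\Delta(P):=\inf_{Q\in W}\|P-Q\|_1=\sup\{Pf:\ |f|\le1,\ Qf=0\text{ for all }Q\in W\}.$$
For a p.m. $P\in V$, consider the test of $P\in W$ against $\Delta(P)\ge\varepsilon$. Let $N_{\rm lin}(r,k,\varepsilon)$ be the least $n$ for which this problem is solvable for all $(\mathcal X,\lambda,V,W)$ with $\dim V/W\le r$ and $\dim W\le k$.

**Theorem 2.1.** *For $1\le r<\infty$, $1\le k\le\infty$ and $0<\varepsilon\le1/2$,*
$$N_{\rm lin}(r,k,\varepsilon)\asymp\frac{\sqrt r}{\varepsilon^2}+\frac{\big(r\min(r,k)\big)^{1/3}}{\varepsilon^{4/3}}.$$

**Remark 1.** The sample size $\sqrt r/\varepsilon^2$ suggested by the $\chi^2$ limit is thus valid for all linear hypotheses exactly when it is at least of order $\min(r,k)$. In the worst case, infinitely many nuisance parameters cost no more than $r$ of them.

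**Corollary 2.1.** *Let $0<\varepsilon\le1/2$.*

(a) *Let $P_1,\dots,P_m$ be p.m.'s in a known $d$-dimensional subspace $E$ of $L^1(\lambda)$, with average $\bar P$. Each observation consists of a uniform label $i$ and a draw from $P_i$. Testing $P_1=\dots=P_m$ against $m^{-1}\sum_i\|P_i-\bar P\|_1\ge\varepsilon$ is solvable with $C(\sqrt{md}\,\varepsilon^{-2}+m^{1/3}d^{2/3}\varepsilon^{-4/3})$ observations.*

(b) *Let $g$ be a measurable map into the unit ball of an arbitrary norm $|\cdot|$ on $\mathbb R^r$. Among all $P\ll\lambda$, testing $Pg=0$ against $|Pg|\ge\varepsilon$ is solvable with $C(\sqrt r\,\varepsilon^{-2}+r^{2/3}\varepsilon^{-4/3})$ observations.*

For (a), take $V=E^m$ and let $W$ be its diagonal. The triangle inequality gives $\Delta\ge\varepsilon/2$ under the alternative. For (b), take $V=L^1(\lambda)$ and $W=\{Q:Qg=0\}$, so that $\Delta(P)\ge|Pg|$.

**Remark 2.** As in [4], the infimum defining $\Delta$ runs over signed measures. In (a) it is within a factor $2$ of the distance to the p.m.'s of $W$, but in general it can be much smaller. The next subsection measures separation from the p.m.'s of the hypothesis.

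### 2.2. Convex hypotheses

We start with an estimate of the law, which is also used to prove Theorem 2.1.

**Proposition 2.1.** *Let $\mathcal P_0$ be a convex set of probability densities whose linear span has dimension $k<\infty$. Let $\hat p_n$ be the posterior mean under the uniform prior on $\mathcal P_0$. Then, for every $p\in\mathcal P_0$ and every $n$,*
$$\mathbb E_p\int\frac{(p-\hat p_n)^2}{\hat p_n}\,\mathrm d\lambda\le\frac{k-1}{n+1}.$$

When the posterior is undefined, we let $\hat p_n$ be a fixed element of $\mathcal P_0$. This event has probability zero under each $p\in\mathcal P_0$.

**Remark 3.** For the multinomial model this is the known bound for Laplace's rule, and the constant is asymptotically sharp [14]. For mixtures, $\hat p_n$ corresponds to Cover's universal portfolio [8]. Optimal Kullback–Leibler rates for mixtures of arbitrary densities are obtained in [7] by another method.

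Now let $\mathcal P_0\subset V$. For a p.m. $P\in V$, consider the test of $P\in\mathcal P_0$ against $\inf_{Q\in\mathcal P_0}h^2(P,Q)\ge\delta$. Let $N_{\rm cvx}(d,k,\delta)$ be the least $n$ for which it is solvable whenever $\dim V\le d$ and $\mathcal P_0$ is a convex set of p.m.'s spanning at most $k$ dimensions.

**Theorem 2.2.** *For $d\ge2$, $1\le k\le d$ and $0<\delta\le1/50$,*
$$N_{\rm cvx}(d,k,\delta)\asymp (k+\sqrt d)/\delta .$$

### 2.3. The choice of the divergence

Throughout this subsection we assume

(C.0) $\varphi$ is strictly convex and $\mathcal C^2$ on $(0,+\infty)$, with $\varphi(1)=\varphi'(1)=0$ and $\varphi''(1)>0$.

Given a p.m. $P_0$ and a vector space $\mathcal F$ of real measurable functions, define the model attached to (1):
$$\mathcal M_\varphi(P_0,\mathcal F)=\{P\text{ equivalent to }P_0:\ \varphi'(\mathrm dP_0/\mathrm dP)\in\mathcal F\}.$$
Let $N_\varphi(d,\delta)$ be the least $n$ for which testing $P_0$ against $\{P\in\mathcal M_\varphi(P_0,\mathcal F):h^2(P,P_0)\ge\delta\}$ is solvable for all $(\mathcal X,P_0,\mathcal F)$ with $\dim\mathcal F\le d$. We use the conditions

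(C.1) $\varphi'(+\infty)<\infty$;

(C.2) for every $q>1$, $\varphi'(x)=O(x^{-q})$ as $x\to0$.

**Theorem 2.3.** *Assume* (C.0) *and let $0<\delta\le1/50$.*

(1) *If* (C.1) *holds and $\varphi'(x)=O(x^{-q})$ at $0$ for a given $q\ge1$, then for all $d\ge2$,*
$$c\sqrt d/\delta\le N_\varphi(d,\delta)\le C_{\varphi,q}\,d^{q/2}/\delta .$$

(2) *If* (C.1) *or* (C.2) *fails, there is $a=a(\varphi)>0$ such that $N_\varphi(d,\delta)\ge d^{1/2+a}/\delta$ for infinitely many $d$.*

*Hence, for fixed $\delta$, $N_\varphi(d,\delta)=d^{1/2+o(1)}$ if and only if* (C.1) *and* (C.2) *hold.*

**Remark 4.** The power divergence of index $\gamma$ has $\varphi'(x)=(x^{\gamma-1}-1)/(\gamma-1)$, read as $\log x$ when $\gamma=1$. For $0\le\gamma<1$, the sample size is of exact order $\sqrt d/\delta$, with constants depending on $\gamma$. This covers linear models ($\gamma=0$) and models where the square root of the density is linear ($\gamma=1/2$). For every other index, including exponential families ($\gamma=1$), there are models in which no test achieves this order. We do not determine the exact exponent in those cases.

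## 3. Proofs

All data-dependent choices below are optimizers of continuous functions of finitely many variables, and are selected measurably.

### 3.1. Preliminary lemmas

For a bounded map $Z$ from $\mathcal X$ to a Euclidean space, put $K(x,y)=\langle Z(x),Z(y)\rangle$ and
$$S(P)=\|PZZ^t\|=\|K\|_{L^2(P\otimes P)}.$$
Let $U_1$ and $U_2$ be the averages of $K(X_i,X_j)$ and $K(X_i,X_j)^2$ over $i\ne j$. The statistic $U_1$ is the dual $\chi^2$ statistic $\sup_\alpha\{2P_n\langle\alpha,Z\rangle-\|\alpha\|^2\}$ with its diagonal terms removed. The main work lies in the choice of $Z$.

**Lemma 3.1.** *Let $\|Z\|^2\le b$, $\eta,\sigma>0$ and $n\ge C\max(1,\sigma/\eta,b/\sigma)$. Reject when $U_1>\eta/2$ or $U_2>32\sigma^2$. The rejection probability is at most $1/16$ if $\|PZ\|^2\le\eta/4$ and $S(P)\le\sigma$. It is at least $15/16$ if $\|PZ\|^2\ge\eta$.*

*Proof.* Write $S=S(P)$. Then $\mathbb EU_1=\|PZ\|^2$ and $\mathbb EU_2=S^2$. A $U$-statistic with symmetric kernel $g$ has variance at most $4n^{-1}\mathbb E(\mathbb E[g|X_1])^2+4n^{-2}\mathbb Eg^2$. Since $\mathbb E[K^2|X_1]\le bS$ and $|K|\le b$,
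$$\operatorname{Var}U_1\le\frac{4S\|PZ\|^2}n+\frac{4S^2}{n^2},\qquad\operatorname{Var}U_2\le\frac{4bS^3}n+\frac{4b^2S^2}{n^2}.$$
The first claim follows from Chebyshev's inequality for $U_1$ and Markov's inequality for $U_2$. For the second, apply Chebyshev's inequality to $U_1$ if $S<8\sigma$, and to $U_2$ otherwise. ∎

The next two lemmas are variants of Lewis's change of density [19].

**Lemma 3.2.** *Let $\mu$ be a finite measure, $\mathcal F$ a subspace of $L^1(\mu)$ of dimension at most $d$, $R>0$ and $0\le s<1$. There is a basis $v$ of $\mathcal F$ such that $w=\min(1,R/\|v\|)$ satisfies*
$$\int w^{1+s}vv^t\,\mathrm d\mu=I,\qquad\int_{\{w<1\}}w^{s-1}\,\mathrm d\mu\le d/R^2 .$$

*Proof.* Let $\Psi(t)=\int_0^ty\min(1,R/y)^{1+s}\mathrm dy$. Then $0\le\Psi'\le R$, and $\Psi$ grows like $t^{1-s}$. Fix a basis $v^0$. By compactness, $\int\|Mv^0\|^{1-s}\mathrm d\mu$ is bounded away from zero on $\{\|M\|=1\}$. Hence
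$$\int\Psi(\|Mv^0\|)\,\mathrm d\mu-\log|\det M|$$
attains its minimum at an invertible matrix $M$. Put $v=Mv^0$. Differentiating along $(I+tE)M$ gives $\int w^{1+s}v^tEv\,\mathrm d\mu=\operatorname{tr}E$ for every matrix $E$, which is the first identity. For the second, take its trace and note that $w\|v\|=R$ on $\{w<1\}$. ∎

**Lemma 3.3.** *Let $V\subset L^1(\lambda)$ have dimension at most $d$, let $P_*\ll\lambda$ be a p.m., and let $\eta>0$. There are a measure $\nu\ge P_*$, equivalent to $\lambda$ and of mass at most $1+2\eta$, and a map $T$ with $\|T\|^2\le d/\eta$ and $\nu TT^t=I_{\dim V}$, such that for all $Q\in V$,*
$$\|QT\|=\|\mathrm dQ/\mathrm d\nu\|_{L^2(\nu)},\qquad\|QTT^t\|\le\sqrt{d/\eta}\,\|QT\|.$$

*Proof.* Let $\mu=P_*+\eta\mu_0$, where $\mu_0$ is a p.m. equivalent to $\lambda$. Apply Lemma 3.2 to $\{\mathrm dQ/\mathrm d\mu:Q\in V\}$ with $s=0$ and $R^2=d/\eta$. Set $\mathrm d\nu=\mathrm d\mu/w$ and $T=wv$. The bounds on $\nu(\mathcal X)$ and $\|T\|$ follow.

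The coordinates of $T$ form an orthonormal basis of $\{\mathrm dQ/\mathrm d\nu:Q\in V\}$ in $L^2(\nu)$, which gives the equality. With $u=\mathrm dQ/\mathrm d\nu$, the inequality $2u(x)u(y)\le u(x)^2+u(y)^2$ gives
$$\|QTT^t\|^2=\iint\langle T(x),T(y)\rangle^2u(x)u(y)\,\mathrm d\nu\,\mathrm d\nu\le\int\|T\|^2u^2\,\mathrm d\nu .\qquad∎$$

Let $B$ be a finite spanning subset of $\mathbb R^{r'}$, with $r'\le r$. Call a symmetric matrix $G$ *$D$-norming* if $\beta\beta^t\le DG$ for all $\beta\in B$. Equivalently, $G$ is positive definite and $\beta^tG^{-1}\beta\le D$ on $B$. A *design of mass $\Lambda$* is a matrix $\sum_{\beta\in B}\ell_\beta\beta\beta^t$ with $\ell_\beta\ge0$ and $\sum\ell_\beta=\Lambda$.

Part (i) below is the Kiefer–Wolfowitz theorem [16]. Part (ii) says that the cost of repairing a loss of rank $j$ does not depend on $r$.

**Lemma 3.4.** (i) *Some design of mass $r$ is $1$-norming.*

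(ii) *Let $G$ be $D$-norming, $G'\ge0$ and $\operatorname{rank}(G-G')\le j$. For each $\Lambda>0$ there is a design $M$ of mass $\Lambda$ such that $G'+M$ is $(D+j/\Lambda)$-norming.*

*Proof.* Let $M$ maximize $\det(G'+M)$ among designs of mass $\Lambda$, and put $H=G'+M$. Differentiating towards $\Lambda\beta\beta^t$ gives
$$\Lambda\,\beta^tH^{-1}\beta\le\operatorname{tr}(H^{-1}M)\qquad(\beta\in B).$$
Taking $G'=0$ and $\Lambda=r$ proves (i).

For (ii), let $x_1\ge x_2\ge\cdots$ and $y_1\ge y_2\ge\cdots$ be the eigenvalues of $H^{-1}M$ and $G^{-1}M$. We have $0\le x_i\le1$. On $\ker(G-G')$, which has codimension at most $j$, the quadratic form $H$ dominates $G$. The Courant–Fischer formula therefore gives $x_{i+j}\le y_i$. Thus $\operatorname{tr}(H^{-1}M)\le j+\operatorname{tr}(G^{-1}M)\le j+D\Lambda$. ∎

For lower bounds we use the standard second moment method [13]. Let $p,p'$ be independent draws from a prior on the alternative, written as densities with respect to a null law $P_0$. Put $\rho=P_0[(p-1)(p'-1)]$. The $\chi^2$ divergence of the $n$-sample mixture from $P_0^{\otimes n}$ is $\mathbb E(1+\rho)^n-1$. Hence
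$$\mathbb Ee^{n\rho}<2\ \Longrightarrow\ \text{the problem is not solvable with $n$ observations.}\tag{2}$$

### 3.2. Proof of Proposition 2.1

Fix versions of a basis of the span of $\mathcal P_0$. By separability, all elements of $\mathcal P_0$ are then nonnegative outside one null set, which we discard. Let $\mathcal C=\{tq:t\ge0,\ q\in\mathcal P_0\}$, equipped with $k$-dimensional Lebesgue measure, and put
$$I_n(x_1,\dots,x_n)=\int_{\mathcal C}\prod_{i=1}^ng(x_i)\,e^{-\|g\|_1}\,\mathrm dg .$$
This is positive when all $p(x_i)>0$, because an interior point of $\mathcal C$ dominates a positive multiple of $p$. Writing $g=tq$ shows that $I_n$ is a constant times $\Gamma(n+k)$ times the prior mean of $\prod q(x_i)$. Consequently
$$\hat p_n(x)=\frac{I_{n+1}(X_1,\dots,X_n,x)}{(n+k)\,I_n(X_1,\dots,X_n)} .$$

For $t\ge0$, convexity gives $\mathcal C+tp\subset\mathcal C$, so
$$e^{-t}\int_{\mathcal C}\prod_{i=1}^{n+1}\big(g(x_i)+tp(x_i)\big)\,e^{-\|g\|_1}\mathrm dg\le I_{n+1}(x_1,\dots,x_{n+1}),$$
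with equality at $t=0$. Differentiating at $0$ yields
$$\sum_{i=1}^{n+1}p(x_i)\,I_n\big((x_l)_{l\ne i}\big)\le I_{n+1}(x_1,\dots,x_{n+1}).$$
Divide by the right side and integrate against $P^{\otimes(n+1)}$. By exchangeability, each of the $n+1$ terms has expectation at most $1/(n+1)$. Therefore
$$\mathbb E\int\frac{p^2}{\hat p_n}\,\mathrm d\lambda=\mathbb E\,\frac{p(X_{n+1})}{\hat p_n(X_{n+1})}\le\frac{n+k}{n+1}.\tag{3}$$
Subtracting $1$ proves the proposition. ∎

### 3.3. Proof of Theorem 2.1

Put $\kappa=\min(r,k)$ and $t_0=(r\kappa)^{1/3}\varepsilon^{-4/3}$.

**Upper bound.** We may assume that the hypothesis and the alternative are nonempty. As in [10], a first part of the sample serves to reduce the variance of a quadratic statistic. Fix an integer $1\le j\le\kappa$. From at most $2j$ observations we construct a map $Z$ such that, for every outcome,
$$\|Z\|^2\le2r,\qquad QZ=0\ \ (Q\in W),\qquad\|QZ\|\ge\Delta(Q)/6\ \ (Q\in V),\tag{4}$$
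and such that, when $P\in W$,
$$\mathbb E\,S(P)^2\le24\,r\kappa/j .\tag{5}$$

Granting this, apply Lemma 3.1 to fresh observations, with $\eta=\varepsilon^2/36$ and $\sigma^2=192\,r\kappa/j$. Under the hypothesis, $S(P)\le\sigma$ with probability at least $7/8$. The problem is thus solvable with $2j+C\sqrt{r\kappa/j}\,\varepsilon^{-2}$ observations. The choice $j=\min(\kappa,\lceil t_0\rceil)$ gives the stated bound.

*Construction when $k<r$.* Here $\dim V\le2r$. Let $\hat p$ be the estimate of Proposition 2.1 for the p.m.'s of $W$, based on $j$ observations. Apply Lemma 3.3 with $P_*=\hat p\lambda$, $d=2r$ and $\eta=1$. Let $Z=\Pi T$, where $\Pi$ projects onto the orthogonal complement of $\{Q'T:Q'\in W\}$.

Since $\nu(\mathcal X)\le3$, the Cauchy–Schwarz inequality gives
$$\|QZ\|=\inf_{Q'\in W}\|(Q-Q')T\|\ge\Delta(Q)/\sqrt3 ,$$
and (4) follows. Moreover $S(P)^2\le2r\|PT\|^2\le2r\int p^2/\hat p\,\mathrm d\lambda$, so (3) implies (5).

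*Construction when $k\ge r$.* The seminorm $\Delta$ vanishes on $W$. Hence there are a linear surjection $\theta:V\to\mathbb R^{r'}$, with $r'\le r$, and a norm on $\mathbb R^{r'}$ for which $\theta(Q)$ has norm $\Delta(Q)$. Choose a finite subset $B$ of the dual unit ball such that
$$\Delta(Q)\le2\max_{\beta\in B}|\langle\beta,\theta(Q)\rangle|\qquad(Q\in V).$$
By the Hahn–Banach theorem, each $\beta\in B$ has a dual function $f_\beta$ with $|f_\beta|\le1$ and $Qf_\beta=\langle\beta,\theta(Q)\rangle$ on $V$.

To a design $M$ with weights $\ell_\beta$ and mass $\Lambda$, attach the map $F=(\sqrt{\ell_\beta}f_\beta)_{\beta\in B}$. Then $\|F\|^2\le\Lambda$, and $QF=A\theta(Q)$ on $V$ for a matrix $A$ with $A^tA=M$.

We alternately remove the directions seen in the data and repair the resulting loss of signal. Put $\Lambda_i=r4^{-i}$ and $j_i=\lfloor j8^{-i}\rfloor$, and let $J$ be the first index with $j_J=0$. Start from a $1$-norming design $G_0=M_0$ of mass $\Lambda_0$. At stage $i$, given $G_i$ and a design $M_i$ of mass $\Lambda_i$ with attached $F_i,A_i$, proceed as follows.

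1. Draw $j_i$ fresh observations. Let $\Pi_i$ project onto the orthogonal complement of their images under $F_i$, and set $Z_i=\Pi_iF_i$.
2. If $i<J$, put $G_i'=G_i-A_i^t(I-\Pi_i)A_i$. Choose $M_{i+1}$ of mass $\Lambda_{i+1}$ by Lemma 3.4(ii), and set $G_{i+1}=G_i'+M_{i+1}$.

By induction,
$$G_i=\sum_{l<i}A_l^t\Pi_lA_l+A_i^tA_i .$$
So $G_i'\ge0$ and $\operatorname{rank}(G_i-G_i')\le j_i$, as the lemma requires. Since $j\le r$, we have $\sum_ij_i/\Lambda_{i+1}\le8$, and $G_J$ is $9$-norming.

Let $Z=(Z_0,\dots,Z_J)$. It uses at most $8j/7$ observations, and $\|Z\|^2\le\sum\Lambda_i\le4r/3$. Since $\Pi_J=I$,
$$\|QZ\|^2=\theta(Q)^tG_J\,\theta(Q)\ge\Delta(Q)^2/36\qquad(Q\in V).$$
As $\theta$ vanishes on $W$, this proves (4).

To prove (5), condition on the stages before $i$. Let $\Sigma_i=PF_iF_i^t$ and, for $i<J$, let $\hat\Sigma_i$ be its empirical version from stage $i$. Then $\Pi_i\hat\Sigma_i\Pi_i=0$. As in sampling methods for low-rank approximation [12], this gives
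$$\mathbb E\|\Pi_i\Sigma_i\Pi_i\|^2\le\mathbb E\|\Sigma_i-\hat\Sigma_i\|^2\le\Lambda_i^2/j_i .$$
For $i=J$ we have $\|\Sigma_J\|\le\Lambda_J$. Since $\max(j_i,1)\ge j8^{-i}/2$, in all cases $\mathbb E\|\Pi_i\Sigma_i\Pi_i\|^2\le2^{1-i}r^2/j$. The kernel of $Z$ is the sum of the kernels of the $Z_i$, so Minkowski's inequality yields
$$\mathbb ES(P)^2\le\Big(\sum_{i\ge0}2^{(1-i)/2}\Big)^2\frac{r^2}j\le\frac{24r^2}j .$$

**First lower bound** (Paninski's construction [20]). Let $P_0$ be uniform on $\{1,\dots,r\}\times\{\pm1\}$, and consider the densities
$$p_\tau(l,y)=1+\varepsilon y\tau_l,\qquad\tau\in\{\pm1\}^r.\tag{6}$$
Let $V$ be their span and $W=\mathbb RP_0$. The dual function $y\tau_l$ shows that $\Delta(P_\tau)\ge\varepsilon$. For uniform $\tau$, $\mathbb Ee^{n\rho}\le\exp(n^2\varepsilon^4/(2r))$. By (2), more than $\sqrt r/\varepsilon^2$ observations are needed.

**Second lower bound** (the heavy and light rows of [10]). We may assume $\kappa\ge\sqrt r/\varepsilon^2$, since otherwise $t_0\le\sqrt r/\varepsilon^2$. Then $t_0\le\kappa$.

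Let $m=\lfloor r/\kappa\rfloor$ and $\mathcal X=\{1,\dots,\kappa\}\times\{1,\dots,m\}\times\{\pm1\}$. Let $W$ consist of the functions $(i,l,y)\mapsto w_i$, and $V$ of the functions $w_i+yz_{il}$. Suppose the problem is solvable with $n\le ct_0$ observations. Put $t=36n$ and $s=8\varepsilon t/\kappa$. For small $c$, we have $t\le\kappa/4$ and $s\le1$.

Declare each row $i$ heavy with probability $t/\kappa$, independently. A heavy row receives a Poisson$(1)$ number of uniform points. A light row receives a Poisson$(s)$ number of points. These are uniform in a first experiment. In a second experiment they have density $1+y\tau_{il}$, with independent uniform signs $\tau_{il}$.

Given the row types, the signs and the total count, the randomly ordered points are i.i.d. from the normalized intensity $P$. This law lies in $W$ in the first experiment and in $V$ in the second. By Chebyshev's inequality, outside an event of probability $9/t\le1/4$ there are at most $2t$ heavy rows and at least $t/2\ge n$ points. With at most $2t$ heavy rows, the dual function $y\tau_{il}$ gives, in the second experiment,
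$$\Delta(P)\ge\frac{s\kappa/2}{2t+s\kappa/2}\ge\varepsilon .$$
Apply the test to the first $n$ points, accepting if there are fewer. This shows that some event has probabilities differing by at least $1/4$ in the two experiments.

On the other hand, let $\rho$ be an average of $m$ independent signs. A row has $l$ points with probability at least $t/(e\kappa\,l!)$, and is light with $l$ points with probability at most $s^l/l!$. The $\chi^2$ divergence between the experiments for one row is therefore at most
$$\frac{e\kappa}t\sum_{l\ge0}\frac{s^{2l}}{l!}\,\mathbb E[(1+\rho)^l-1]=\frac{e\kappa}t\,e^{s^2}\big(\mathbb Ee^{s^2\rho}-1\big)\le\frac{C\kappa s^4}{tm}.$$
The rows are independent, so the total divergence is at most $\exp(C(t/t_0)^3)-1$. For small $c$ this is a contradiction. ∎

### 3.4. Proof of Theorem 2.2

**Upper bound.** Put $\eta=\delta/4$. Compute the estimate $\hat P\in\mathcal P_0$ of Proposition 2.1 from $\lceil 32k/\eta\rceil$ observations. Apply Lemma 3.3 with $P_*=\hat P$, and let $Z=T-\hat PT$. If $u,\hat u$ are the $\nu$-densities of $P,\hat P$, then $\|PZ\|^2=\int(u-\hat u)^2\mathrm d\nu$.

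Since $\hat u\le1$ and $\int(1-\hat u)\,\mathrm d\nu\le2\eta$, the set $\{\hat u<1/2\}$ has $\nu$-measure at most $4\eta$. Bound $(\sqrt u-\sqrt{\hat u})^2$ by $|u-\hat u|$ on this set and by $2(u-\hat u)^2$ elsewhere. This gives
$$h^2(P,\hat P)\le2\sqrt\eta\,\|PZ\|+2\|PZ\|^2 .$$
Hence $\|PZ\|^2\ge\eta$ under the alternative.

Under the hypothesis, Proposition 2.1 and $\nu\ge\hat P$ give $\|PZ\|^2\le\eta/4$ with probability at least $7/8$. On that event,
$$\|PTT^t\|\le\|\hat PTT^t\|+\sqrt{d/\eta}\,\|PZ\|\le\tfrac32\sqrt d .$$
Since $\|\hat PT\|\le1$, it follows that $S(P)\le5\sqrt d$. Apply Lemma 3.1 to fresh observations with $b=4d/\eta$ and $\sigma=5\sqrt d$.

**Lower bound.** The family (6) with $r=d-1$ and $\varepsilon=2\sqrt\delta$ gives $c\sqrt d/\delta$. It remains to obtain $ck/\delta$ for large $k$.

Use (6) with $r=k-1$ and $\varepsilon=4\sqrt\delta$. Draw two independent lists of $M=\lfloor e^{r/20}\rfloor$ independent uniform sign vectors. Outside an event of probability $M^2e^{-r/8}$, all inner products between the lists are at most $r/2$. The function $y\tau_l$ then shows that each $P_\tau$ of the second list is at $L^1$-distance at least $\varepsilon/2$ from the convex hull $\mathcal P_0$ of the first. Its squared Hellinger distance from $\mathcal P_0$ is thus at least $\delta$.

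The averages of $p_\tau^{\otimes n}$ over the two lists have expected squared $L^2(P_0^{\otimes n})$-distance at most $2(1+\varepsilon^2)^n/M$. If $n\le r/(40\varepsilon^2)$ and $r$ is large, some pair of lists has the above separation while these averages are at $L^1$-distance less than $1$. For this pair the problem is not solvable. ∎

### 3.5. Proof of Theorem 2.3

Put $\psi(u)=-\varphi'(1/u)$. This function is continuous and strictly increasing, with $\psi(1)=0$ and $\psi'(1)>0$. A positive density $p=\mathrm dP/\mathrm dP_0$ belongs to the model if and only if $\psi(p)\in\mathcal F$.

**Part (1).** For the lower bound, use (6) with $r=\lfloor d/2\rfloor$ and $\varepsilon=2\sqrt\delta$, and let $\mathcal F$ contain all functions.

For the upper bound put $s=1-1/q$. The assumptions give constants $c_1>0$ and $L\ge1$, depending on $\varphi$ and $q$, such that for all $u>0$,
$$\psi(u)(u-1)\ge c_1(\sqrt u-1)^2,\qquad|\psi(u)|\le L|u-1|\max(1,|\psi(u)|)^s.\tag{7}$$
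Set
$$A=(L\sqrt d)^q,\qquad\eta=\min(c_1/2,\,1/256)\,\delta\sqrt d/A,\qquad R^2=d/\eta .$$

Choose a set $\mathcal X_0$ with $P_0(\mathcal X_0)\ge1-\eta$ on which a basis of $\mathcal F$ is bounded. Apply Lemma 3.2 to the restrictions of $P_0$ and $\mathcal F$ to $\mathcal X_0$, and put $w=0$ elsewhere. Let $E=\{w<1\}$ and $Z=wv-P_0(wv)$. Then
$$P_0(E)\le2\eta,\qquad\|Z\|^2\le4R^2,\qquad S(P_0)\le\sqrt d .$$

Reject if $P_n(E)>\delta/8$ or if the test of Lemma 3.1, with $\sigma=\sqrt d$, rejects. Take $n\ge C\sqrt d/\eta$, which is of the announced order. The level is at most $1/8$, by Markov's inequality and the lemma. If $P(E)\ge\delta/4$, Chebyshev's inequality gives power at least $3/4$.

Now let $P$ be an alternative with $P(E)<\delta/4$. It suffices to prove $\|PZ\|^2\ge\eta$. Write $f=\psi(p)=\langle\alpha,v\rangle$ on $\mathcal X_0$. The set $E$ contributes at most $P(E)+P_0(E)\le\delta/2$ to $h^2(P,P_0)$. By (7),
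$$J:=\langle\alpha,PZ\rangle=\int wf\,(p-1)\,\mathrm dP_0\ge c_1\delta/2 .$$
Since $|wf|\le R\|\alpha\|$, the second inequality of (7) gives
$$\|\alpha\|^2=\int w^{1+s}f^2\,\mathrm dP_0\le LJ\max(1,R\|\alpha\|)^s .$$
Suppose that $\|PZ\|^2<\eta$. Then $J<\sqrt\eta\,\|\alpha\|$, so $y=R\|\alpha\|$ satisfies $y\le L\sqrt d\max(1,y)^s$. Hence $y\le A$ and $J<\eta A/\sqrt d\le c_1\delta/2$, a contradiction.

**Part (2).** We modify a function with flat Fourier spectrum on a very small set, so that most of its spectrum vanishes. The idea of doing this by interpolation on the middle layers of the cube is due to Alman and Williams [2].

Fix $0<\tau<1/4$. If (C.2) fails for the exponent $q>1$, take $\tau$ small enough that $(1/2+\tau)/q<1/2-\tau$. Let $m$ be large and even, and let $N=2^m$. Equip $G=(\mathbb Z/2)^m$ with its uniform law and its characters $\chi_S$, and write $|x|$ for the Hamming weight. Choose $0<\vartheta<1/4$ so small that $D=\lfloor\vartheta m\rfloor$ satisfies $(em/D)^{2D}\le N^\tau$.

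*Step 1: removing most of the spectrum.* The function $b(x)=\operatorname{Re}((1-\mathrm i)\,\mathrm i^{|x|})$ takes the values $\pm1$. Expanding
$$\mathrm i^{|x|}=\prod_l\Big(\frac{1+\mathrm i}2+\frac{1-\mathrm i}2\chi_{\{l\}}(x)\Big)$$
shows that $\hat b(S)=N^{-1/2}\omega(|S|)$ with $|\omega|\le\sqrt2$.

Let $\Omega$ be the polynomial of degree at most $2D$ that agrees with $\omega$ at $m/2-D,\dots,m/2+D$. By Lagrange's formula, on $[0,m]$,
$$|\Omega|\le\sqrt2\,(2m)^{2D}/(2D)!\le\sqrt2N^\tau .$$
Put $\zeta=N^{-1/2}\sum_S\Omega(|S|)\chi_S$, so that $|\zeta|\le\sqrt2N^{1/2+\tau}$. Since $\Omega(|S|)$ has degree at most $2D$ in the indicator vector of $S$, we have $\zeta(x)=0$ for $|x|>2D$. By Hoeffding's inequality, $b-\zeta$ has at most $2Ne^{-2D^2/m}$ nonzero Fourier coefficients.

The set $E=\{x:\#\{l>D:x_l=1\}\le2D\}$ contains the support of $\zeta$. It has at most $2^D(em/2D)^{2D}\le N^\tau$ elements, and $\mathbf 1_E$ has at most $N2^{-D}$ nonzero Fourier coefficients.

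*Step 2: one block.* Define $\alpha_0,\alpha_1$ by $\psi(1\pm1/2)=\alpha_0\pm\alpha_1$. For $t\in\mathbb R$, let
$$f=\alpha_0+\alpha_1(b-\zeta)+t\mathbf 1_E .$$
For some $a'>0$ and all large $m$, the spectrum of $f$ has fewer than $N^{1-a'}-1$ elements. Off $E$ we have $f=\psi(1+b/2)$. On $E$ we have $|f-t|\le C_\varphi N^{1/2+\tau}$.

We claim that, for infinitely many $m$, one can choose $t$ so that $f=\psi(g)$ with $0<g\le N^{1/2-\tau}$.

- If (C.1) fails, then $\psi(0+)=-\infty$. Take $t=-C_\varphi N^{1/2+\tau}$, which gives $0<g\le1$ on $E$.
- If (C.2) fails, then $\psi(u)\ge u^q$ for arbitrarily large $u$. For such $u$, take the largest even $m$ with $2C_\varphi N^{1/2+\tau}\le u^q$, and take $t=C_\varphi N^{1/2+\tau}$. Then $1\le g\le u=O(N^{(1/2+\tau)/q})$ on $E$.

Thus $z:=g-1=b/2+\xi$, where $|\xi|\le2N^{1/2-\tau}\mathbf 1_E$. In particular $\mathbb E|\xi|\le2N^{-1/2}$ and $\mathbb E\xi^2\le4N^{-\tau}$. For large $m$ it follows that
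$$\max_S|\hat z(S)|\le3N^{-1/2},\qquad\mathbb Ez^2\le1,\qquad\mathbb E(\sqrt g-1)^2\ge1/25.\tag{8}$$

*Step 3: $N$ blocks.* Let $\eta=25\delta\le1/2$ and $\mathcal X=\{*\}\cup(\{1,\dots,N\}\times G)$. Let $P_0$ give mass $1-\eta$ to $*$ and be uniform elsewhere. For $\theta\in G^N$, define
$$p_\theta(l,x)=g(x+\theta_l),\qquad p_\theta(*)=1-\frac{\eta\,\hat z(\emptyset)}{1-\eta}.$$
These are positive densities, and $h^2(P_\theta,P_0)\ge\delta$ by (8). Translation preserves the spectrum of $f$. Hence all the functions $\psi(p_\theta)$ lie in one space of dimension at most $d:=\lfloor N^{2-a'}\rfloor$.

For independent uniform $\theta,\theta'$,
$$\rho\le\frac{9\eta}N+\frac\eta N\sum_{l=1}^N\rho_l,\qquad\rho_l=\sum_S\hat z(S)^2\chi_S(\theta_l+\theta_l').$$
The $\rho_l$ are independent. By (8) they satisfy $|\rho_l|\le1$, $\mathbb E\rho_l\le9/N$ and $\mathbb E\rho_l^2=\sum_S\hat z(S)^4\le9/N$. If $y:=n\eta/N\le1/50$, then
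$$\mathbb Ee^{n\rho}\le e^{9y}\Big(1+\frac{9y+9y^2}N\Big)^N\le e^{27y}<2 .$$
By (2), $N_\varphi(d,\delta)>N/(1250\,\delta)$. This proves the claim for any $a>0$ with $1/2+a<1/(2-a')$. ∎
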